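# ACTIVE JOHNSON LAYERS FROM TWO COUNTS: A SHORT PROOF FOR SYMMETRIC FIXED-CARDINALITY LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much algebra is needed to identify the information on which an overlap loss depends? A recent theorem (Anonymous, 2026) shows that this information is a sum of Johnson layers, selected by explicit coefficients of the loss profile. Its proof uses the irreducible decomposition of a slice, Schur's lemma, and a norm recurrence. We prove the full theorem by counting the sets that lie between two given sets. Summation over subsets rescales containment indicators, summation over supersets rescales avoidance indicators, and the two kinds of indicator agree up to sign and lower-order terms. The resulting lemma gives the layer dimensions, the block structure, and the signed coefficients for all outcome and decision sizes. The proof uses no representation theory, induction, explicit eigenbasis, or rank theorem. We also give self-contained proofs of the consequences for interface dimension and convex calibration dimension.

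## 1 INTRODUCTION

An overlap loss scores a chosen $K$-subset of $n$ items by the size of its intersection with a random $m$-subset. Anonymous (2026), called the *source paper* below, determines which components of the outcome distribution affect the comparison of decisions. Its main result, Theorem 1, identifies these components as the Johnson layers with a nonzero coefficient and counts their dimension. The work lies in the spectral facts behind this statement: the layer dimensions, the scalar action of the loss matrix on each layer, and the value of each scalar. We treat all three as part of the theorem to be proved.

Four items suffice to show the idea. Let $x$ indicate whether a set contains the first item. Summing $x$ over the singletons inside a pair returns $x$. Summing $x$ over the pairs that contain a singleton returns $(3,1,1,1)$, which is not a multiple of $x=(1,0,0,0)$. However, the same sum applied to $x-1$ returns $(0,-2,-2,-2)=2(x-1)$. Centering identifies $x$ with $x-1$. The two summations therefore multiply the centered function by $1$ and $2$, and the singular value is $\sqrt{1\cdot2}$. Using $\prod_i x_i$ and $\prod_i(x_i-1)$ extends this calculation to every interaction order.

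**Contributions.**

- **One lemma for all the spectral facts.** Two counts give the action of every inclusion matrix and its transpose on one spanning family. The layer dimensions and block structure follow together, including when $m$ or $K$ exceeds $n/2$.
- **Coefficients without a norm calculation.** The source formula has four binomial coefficients under a square root. Each is one application of the lemma, so the formula appears directly in its final form.
- **Self-contained dimension results.** We recover the minimum affine-linear dimension and prove the exact calibration dimension without invoking the general feasible-subspace bound.

## 2 Related Work

Inclusion-matrix methods are the closest precedent. The Johnson spectrum is classical (Delsarte, 1973), as is the rank of inclusion matrices (Gottlieb, 1966). Wilson (1982) defines the layers as successive orthogonal complements and finds the eigenvalues of the matrices $\binom{|S\cap e|}{s}$ for $m=K$. Ghareghani et al. (2009, Section 5.2) present this approach and derive ranks of rectangular intersection matrices. Our two counts, and the inclusion–exclusion relation between containment and avoidance, are standard in this literature (Wilson, 1984; Godsil & Meagher, 2016, Chapter 6). They are also used between slices of different sizes, for example in arXiv:2612.23585, Section 3.3. We claim none of these ingredients. The simplification is to use containment only upward and avoidance only downward, and to project both onto the same vector before composing any maps. No lower-order term then has to be evaluated, and no separate rank or normalization argument remains.

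Harmonic methods construct the layers by lifting kernels of down operators. They rest on the commutation relation between up and down operators (Stanley, 1988; see Rao, 2021, Section 3) or on explicit bases (Filmus, 2014). Watanabe (2026, Appendix A) gives a recent compact derivation by induction, orthogonality of lifted blocks, and factorial cancellation. The source paper combines harmonic lifts with Schur's lemma. Table 1 compares the steps.

Table 1: How each approach obtains the spectral facts.

| Approach | Layer dimensions | Scalar action on layers | Coefficients |
|---|---|---|---|
| Source paper | Cited | Irreducibility and Schur's lemma | Norm recurrence and binomial simplification |
| Wilson, as presented by Ghareghani et al. | Inclusion rank theorem | Product formula for intersection matrices | Eigenvalues for $m=K$ |
| Up and down operators | Induction over slices | Commutation relation and orthogonality of lifts | Norm recurrence and factorial cancellation |
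| This paper | Lemma 1 | Lemma 1 | Product of four counts from Lemma 1 |

Orthogonal-polynomial methods supply the principle behind the projection step. If an operator and its adjoint both preserve degree, their leading coefficients determine the singular values. Diaconis et al. (2008, Section 3) use this principle for Gibbs samplers. Convex calibration dimension, and the use of subgradients to bound it from below, are due to Ramaswamy & Agarwal (2016).

## 3 Overlap Losses and Their Layers

We keep the notation of the source paper. Let $\Omega_k$ be the family of $k$-subsets of $[n]$, and give $\mathbb R^{\Omega_k}$ the standard inner product. Set $\binom ab=0$ unless $0\le b\le a$.

Fix $1\le m,K<n$ and a loss $L(S,e)=\ell(|S\cap e|)$ on $\Omega_K\times\Omega_m$. Write $L_S=L(S,\cdot)$, $u=-\ell$, and $A_u[S,e]=u(|S\cap e|)$. For a distribution $p$ on $\Omega_m$, let $\mathrm{Bayes}_L(p)=\arg\min_S\langle L_S,p\rangle$. The space of loss differences is

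$$W_L=\operatorname{span}\{L_S-L_T:S,T\in\Omega_K\}.$$

**Definition 1 (Sufficient interface).** *A map $R$ on distributions is universally Bayes-sufficient if some decoder $\delta$ satisfies $\delta(R(p))\in\mathrm{Bayes}_L(p)$ for all $p$.*

Put $q_{\max}=\min(m,K)$ and $d_*=\min(m,n-m,K,n-K)$. Assign $u$ any values at the unattainable overlaps in $\{0,\dots,q_{\max}\}$. Newton's formula gives $u(q)=\sum_{s=0}^{q_{\max}}\alpha_s\binom qs$, where $\alpha_s=(\Delta^su)(0)$ is the $s$-th forward difference. For $0\le j\le d_*$, the coefficients of the source paper are

$$\lambda_j(u)=\sum_{s=j}^{q_{\max}}\alpha_s\lambda_j^{(s)},\qquad
\lambda_j^{(s)}=\sqrt{\binom{K-j}{s-j}\binom{n-s-j}{m-s}\binom{m-j}{s-j}\binom{n-s-j}{K-s}}. \tag{1}$$

### 3.1 Containment and avoidance

Let $x_i(X)=\mathbf 1\{i\in X\}$. For $I\subseteq[n]$, define on every slice

$$x_I=\prod_{i\in I}x_i,\qquad y_I=\prod_{i\in I}(x_i-1).$$

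Thus $x_I(X)=\mathbf 1\{I\subseteq X\}$ and $y_I(X)=(-1)^{|I|}\mathbf 1\{I\cap X=\varnothing\}$.

Let $F_j^{(k)}\subseteq\mathbb R^{\Omega_k}$ be the span of the $x_I$ with $|I|\le j$, and put $F_{-1}^{(k)}=\{0\}$. Expanding $y_I=\prod(x_i-1)$ and $x_I=\prod((x_i-1)+1)$ shows that the $y_I$ with $|I|\le j$ span the same space, and that $x_I-y_I\in F^{(k)}_{|I|-1}$.

The *Johnson layers* are

$$V_j^{(k)}=F_j^{(k)}\cap\big(F_{j-1}^{(k)}\big)^\perp,\qquad 0\le j\le n.$$

They are mutually orthogonal, and $V_0^{(k)}$ consists of the constants. They sum to $\mathbb R^{\Omega_k}$ because the $x_I$ with $|I|=k$ are the point indicators. Appendix A checks that this definition agrees with the source paper's.

Write $P_j$ for orthogonal projection onto layer $j$ of the slice in question. Since $P_j$ annihilates $F_{j-1}^{(k)}$, the layer $V_j^{(k)}$ is spanned by the vectors

$$v_I^{(k)}:=P_jx_I=P_jy_I,\qquad |I|=j. \tag{2}$$

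### 3.2 Computing the inclusion action

For $0\le s\le k\le n$, let $B_{k,s}[X,Y]=\mathbf 1\{Y\subseteq X\}$, where $X\in\Omega_k$ and $Y\in\Omega_s$.

**Lemma 1 (Two counts).** *For every $I\subseteq[n]$, with $j=|I|$,*

$$B_{k,s}\,v_I^{(s)}=\binom{k-j}{s-j}v_I^{(k)},\qquad
B_{k,s}^\top\,v_I^{(k)}=\binom{n-s-j}{k-s}v_I^{(s)}. \tag{3}$$

*Proof.* Write $B=B_{k,s}$. Counting the $s$-sets between $I$ and $X$, and the $k$-sets between $Y$ and $[n]\setminus I$, gives

$$Bx_I=\binom{k-j}{s-j}x_I,\qquad B^\top y_I=\binom{n-s-j}{k-s}y_I. \tag{4}$$

Hence both $B$ and $B^\top$ map $F_r$ into $F_r$ for every $r$. If $f\in V_r^{(s)}$ and $g\in F_{r-1}^{(k)}$, then $\langle Bf,g\rangle=\langle f,B^\top g\rangle=0$, so $Bf\in V_r^{(k)}$. The same reasoning applies to $B^\top$. Both maps therefore commute with $P_j$. Apply $P_j$ to (4) and use (2). □

## 4 Active Support: Characterization and Consequences

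### 4.1 Layer dimensions, coefficients, and sufficiency

The active support is $J_L=\{1\le j\le\min(m,n-m):P_jW_L\ne\{0\}\}$. Part (c) below is Theorem 1 of the source paper. Parts (a) and (b) are the spectral facts on which it depends.

**Theorem 1 (Active-support characterization).**

*(a) The layer $V_j^{(k)}$ has dimension $\binom nj-\binom n{j-1}>0$ if $j\le\min(k,n-k)$, and is zero otherwise.*

*(b) For $0\le j\le d_*$, there is an isometry $T_j$ of $V_j^{(m)}$ onto $V_j^{(K)}$, independent of $u$, such that $A_u|_{V_j^{(m)}}=\lambda_j(u)T_j$. For $j>d_*$, $A_u$ vanishes on $V_j^{(m)}$.*

*(c) The active support is $J_L=\{1\le j\le d_*:\lambda_j(u)\ne0\}$, and*

$$W_L=\bigoplus_{j\in J_L}V_j^{(m)},\qquad D_L:=\dim W_L=\sum_{j\in J_L}\left(\binom nj-\binom n{j-1}\right). \tag{5}$$

*Projection onto this sum preserves all expected-loss differences, hence all comparisons and ties, and is universally Bayes-sufficient.*

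*Proof.* (a) Let $|I|=j$. On $\Omega_k$, we have $x_I=0$ if $j>k$ and $y_I=0$ if $j>n-k$. In either case $V_j^{(k)}=\{0\}$ by (2). Otherwise take $s=j$ in (3). The factors are $1$ and $\binom{n-2j}{k-j}>0$, so each of $V_j^{(j)}$ and $V_j^{(k)}$ is a linear image of the other. Their common dimension $\mu_j$ is thus independent of $k$. For $j\le n/2$, the decomposition of $\mathbb R^{\Omega_j}$ gives $\mu_0+\dots+\mu_j=\binom nj$. Subtracting consecutive equations proves (a).

(b) The matrix $G_s=B_{K,s}B_{m,s}^\top$ has entries $\binom{|S\cap e|}{s}$, so $A_u=\sum_{s=0}^{q_{\max}}\alpha_sG_s$. Fix $j$. For $|I|=j$, Lemma 1 gives

$$G_sv_I^{(m)}=\underbrace{\binom{K-j}{s-j}\binom{n-s-j}{m-s}}_{a_s}v_I^{(K)},\qquad
G_s^\top v_I^{(K)}=\underbrace{\binom{m-j}{s-j}\binom{n-s-j}{K-s}}_{b_s}v_I^{(m)}. \tag{6}$$

Thus $A_u$ maps $V_j^{(m)}$ into $V_j^{(K)}$. If $j>d_*$, one of these spaces is zero.

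Suppose $j\le d_*$. By (6), $G_s^\top G_s$ acts on $V_j^{(m)}$ as the scalar $a_sb_s$. Hence $G_s$ multiplies all lengths in this layer by $\sqrt{a_sb_s}=\lambda_j^{(s)}$, which is zero for $s<j$. Since $a_j=\binom{n-2j}{m-j}$ and $b_j=\binom{n-2j}{K-j}$ are positive, the restriction $T_j$ of $G_j/\lambda_j^{(j)}$ is an isometry onto $V_j^{(K)}$. On this layer, $G_s=(a_s/a_j)G_j$ is a nonnegative multiple of $T_j$, so comparing lengths gives $G_s=\lambda_j^{(s)}T_j$. Summing with weights $\alpha_s$ proves (b).

(c) Differences of point indicators on $\Omega_K$ span $\mathbf 1^\perp=\bigoplus_{j\ge1}V_j^{(K)}$, so $W_L=A_u^\top(\mathbf 1^\perp)$. By (b), $A_u^\top V_j^{(K)}$ equals $V_j^{(m)}$ when $j\le d_*$ and $\lambda_j(u)\ne0$, and is zero otherwise. Together with (a), this identifies $J_L$ and proves (5). Finally, $\langle L_S-L_T,p\rangle=\langle L_S-L_T,P_{W_L}p\rangle$ for all $S,T$. Any minimizer of $\langle L_S,P_{W_L}p\rangle$ is therefore Bayes-optimal. □

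Neither $A_u$ nor $T_j$ depends on the values assigned to unattainable overlaps, so neither does $\lambda_j(u)$. This completes the proof of the main theorem. The remaining results are the source paper's consequences of it.

### 4.2 Necessity of each active direction

The arguments for Theorem 2 and Corollary 1 are those of the source paper, included for completeness. Write $\mathrm{Reg}(S;p)=\langle L_S,p\rangle-\min_T\langle L_T,p\rangle$, $N=|\Omega_m|$, and $p_0=\mathbf 1/N$.

**Theorem 2 (Necessity and regret).** *Let $0\ne h\in W_L$, $f=A_uh$, and $0<\epsilon\le(N\|h\|_\infty)^{-1}$. Then $p^\pm=p_0\pm\epsilon h$ are distributions with disjoint Bayes sets. Every distribution $\rho$ over decisions satisfies*

$$\tfrac12\,\mathbb E_{S\sim\rho}\big[\mathrm{Reg}(S;p^+)+\mathrm{Reg}(S;p^-)\big]=\tfrac\epsilon2(\max f-\min f)>0. \tag{7}$$

*In particular, (7) applies to any decoder whose input has the same law under $p^+$ and $p^-$.*

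*Proof.* Theorem 1 gives $h\perp\mathbf 1$, so $p^\pm$ are distributions. It also shows that $A_up_0$ is constant. The two regrets of $S$ are therefore $\epsilon(\max f-f(S))$ and $\epsilon(f(S)-\min f)$. Their sum is positive, since a constant $f$ would force $h\perp W_L$. Thus no decision is optimal for both distributions, and averaging gives (7). □

### 4.3 Minimum dimension and skipped layers

**Corollary 1 (Affine-linear dimension).** *The least $d$ for which some interface $p\mapsto Mp+c\in\mathbb R^d$ is universally Bayes-sufficient equals $D_L$.*

*Proof.* Coordinates of $P_{W_L}p$ attain $D_L$. If $d<D_L$, apply Theorem 2 to a nonzero $h\in W_L\cap\ker M$. □

Equation (2) also gives the source paper's parity rule. Let $K=n/2$ and $(Cg)(S)=g([n]\setminus S)$. Since $Cx_I=(-1)^{|I|}y_I$, the isometry $C$ preserves every $F_j^{(K)}$ and so commutes with $P_j$. By (2), it acts on $V_j^{(K)}$ as $(-1)^j$. If $u(q)+u(m-q)$ is constant on attainable overlaps, then $CA_uh=-A_uh$ for all $h\perp\mathbf 1$. Every positive even layer is then inactive.

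For example, take $n=6$, $m=K=3$, and $u(q)=\mathbf 1\{q\ge2\}$, so that $A_u=G_2-2G_3$. On layers $1,2,3$, equation (6) gives the factors $6,2,0$ for $G_2$ and $1,1,1$ for $G_3$. Hence $(\lambda_1,\lambda_2,\lambda_3)=(4,0,-2)$ and $D_L=10$, as in the source paper.

## 5 Calibration Dimension of the Active Interface

A convex surrogate of dimension $d$ consists of a nonempty convex set $\mathcal C\subseteq\mathbb R^d$, a map $\psi:\mathcal C\to[0,\infty)^{\Omega_m}$ with convex coordinates, and a decoder $\delta:\mathcal C\to\Omega_K$. It is *calibrated* if, for every $p$,

$$\inf_{z:\,\delta(z)\notin\mathrm{Bayes}_L(p)}\langle p,\psi(z)\rangle>\inf_{z\in\mathcal C}\langle p,\psi(z)\rangle .$$

The least dimension of a calibrated convex surrogate is $\mathrm{CCdim}(L)$.

The source paper evaluates this dimension through the general bounds of Ramaswamy & Agarwal (2016). We apply their subgradient idea directly to Theorem 2. We need two textbook facts about finite convex functions $\psi_e$ on an open convex set (Rockafellar, 1970, Theorems 10.1, 23.8, and 27.4). First, they are continuous. Second, if $z^*$ minimizes $\sum_ew_e\psi_e$, with all $w_e>0$, over a compact convex subset, then there are subgradients $g_e\in\partial\psi_e(z^*)$ such that $\langle\sum_ew_eg_e,z-z^*\rangle\ge0$ throughout that subset.

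**Corollary 2 (Calibration dimension).** $\mathrm{CCdim}(L)=D_L$.

*Proof.* For the upper bound we use the standard squared surrogate. Let the rows of $Q$ be an orthonormal basis of $W_L$, and let $Q_e$ be column $e$. Put $\psi_e(z)=\|z-Q_e\|^2$, and let $\delta(z)$ minimize $\langle L_S,Q^\top z\rangle$. The excess surrogate risk is $\|z-Qp\|^2$. At $z=Qp$, every non-Bayes decision is strictly suboptimal for the decoder, and this persists in a neighborhood. The surrogate is therefore calibrated.

Suppose a calibrated surrogate has $d<D_L$. Passing to the affine hull, we may assume that $\mathcal C$ has nonempty interior. Write the interior as an increasing union of nonempty compact convex sets $\mathcal C_t$, and let $z_t$ minimize $\langle p_0,\psi\rangle$ on $\mathcal C_t$. Collect the subgradients from the second fact as the columns of a matrix $M_t$. Since $d<D_L$, there is $h_t\in W_L\cap\ker M_t$ with $\|h_t\|_\infty=1/N$. The vectors $p_0\pm h_t$ are nonnegative, so for $z\in\mathcal C_t$,

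$$\langle p_0\pm h_t,\psi(z)-\psi(z_t)\rangle\ge\langle M_t(p_0\pm h_t),z-z_t\rangle=\langle M_tp_0,z-z_t\rangle\ge0. \tag{8}$$

The vectors $\psi(z_t)$ are bounded, because they are nonnegative and their means do not increase. Pass to a subsequence on which $\psi(z_t)$ converges, $h_t\to h\ne0$, and $\delta(z_t)=S$ is fixed. By (8), $z_t$ is a minimizing sequence for both $\langle p_0+h,\psi\rangle$ and $\langle p_0-h,\psi\rangle$ over the interior of $\mathcal C$. The infima over $\mathcal C$ are the same, by convexity along segments to an interior point. Calibration makes $S$ Bayes-optimal for both $p_0\pm h$, contradicting Theorem 2. □

## 6 Discussion and Implications

The proof explains the form of the coefficient formula. The matrix $G_s^\top G_s$ moves through slices of sizes $m\to s\to K\to s\to m$. Each downward step contributes an avoidance count, and each upward step contributes a containment count. These are the four factors in (1). Likewise, the two restrictions $j\le k$ and $j\le n-k$ say that a $k$-set must be able to contain $j$ items and to avoid $j$ items.

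**Limitations.** The statements proved here belong to the source paper and to classical Johnson theory; the contribution is the shorter derivation. It produces neither an orthogonal basis within a layer nor a proof of irreducibility, and Theorem 1 asserts neither. We do not revisit the source paper's regret-transfer bounds or experiments.

## Reproducibility statement

Sections 3 and 4.1 contain the entire proof of Theorem 1 and rely on no cited result or machine computation. Section 5 uses only the two stated facts from convex analysis.

## A AGREEMENT WITH THE HARMONIC NORMALIZATION

The source paper realizes layer $j$ as $B_{k,j}H_j$, where $H_0=\mathbb R$ and $H_j=\ker B_{j,j-1}^\top$. We check that its layers and isometries coincide with those above.

**Layers.** Let $1\le j\le\min(k,n-k)$. The columns of $B_{j,j-1}$ are the functions $x_I$ with $|I|=j-1$. By (4), its image contains $(j-|I|)x_I$ whenever $|I|<j$. The image is therefore $F_{j-1}^{(j)}$, whose orthogonal complement is $H_j=V_j^{(j)}$. Lemma 1 gives $B_{k,j}v_I^{(j)}=v_I^{(k)}$ for $|I|=j$, so $B_{k,j}H_j=V_j^{(k)}$. For $j=0$, both definitions give the constants.

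**Isometries.** By (6), $T_jv_I^{(m)}=\sqrt{a_j/b_j}\,v_I^{(K)}$. Since the $v_I^{(j)}$ span $H_j$,

$$T_jB_{m,j}h=\sqrt{\binom{n-2j}{m-j}\Big/\binom{n-2j}{K-j}}\;B_{K,j}h\qquad(h\in H_j).$$

This is equation (B.3) of the source paper, including its sign.
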